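# A Fast Cancellation-Free Recursion for the Joint Distribution of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast recursions for the joint distribution function of $n$ order statistics subtract computed quantities and can lose every significant digit. Noe's recursion avoids such subtractions but takes order $n^3$ operations. We show that this cubic cost is unnecessary. For i.i.d. variables we give an exact recursion that subtracts only input values and takes $O(n^2\log n)$ arithmetic operations. For independent variables in $k$ groups of sizes $n_1,\dots,n_k$ it takes $O(kn\log n\prod_g(n_g+1))$ operations. For two groups of equal size this replaces $O(n^5)$ by $O(n^3\log n)$. If no underflow or overflow occurs, the relative error amounts to $O(n(k+\log n))$ roundings, whatever the thresholds. Two-sided bounds cost one more logarithmic factor in time. We apply the results to step-up multiple tests with independent $p$-values.

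## 1. Introduction

Probabilities of the form $\mathbb P(X_{1:n}\le b_1,\dots,X_{n:n}\le b_n)$ determine the level and power of goodness-of-fit tests, the coverage of confidence bands, and the error rates of stepwise multiple tests. For i.i.d. samples they are computed by the recursions of Bolshev, Steck and Noe; see Section 9.3 of Shorack and Wellner (1986). Versions for two groups are due to Blanchard et al. (2014) and von Schroeder and Dickhaus (2018).

The latter authors exhibit a conflict between speed and accuracy. Bolshev's recursion needs $O(n^2)$ operations for one group, but in double precision it can have a relative error above $10^{13}$ already for $n=11$. Steck's recursion and the Fourier method of Moscovich and Nadler (2017) also lose all relative accuracy on some inputs. Of the methods they analyze, only Noe's recursion never subtracts computed quantities. This property lets them guarantee faithfully rounded results. The cost is $O(n^3)$ operations for one group and $O(n^5)$ for two groups of equal size.

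We ask whether an exact recursion without cancellation has to be this slow. There are reasons to suspect that it does. Forbidding subtraction makes general convolution quadratic (Schnorr, 1976), and for some polynomials it raises the cost exponentially (Valiant, 1980).

The answer is nevertheless no. We construct a cancellation-free recursion whose cost is within a logarithmic factor of Bolshev's. Section 2 fixes the notation and reviews earlier methods. Section 3 derives the recursion and bounds its cost and its rounding error. Section 4 treats two-sided bounds, Section 5 turns to multiple testing, and Section 6 lists what remains open. Proofs and pseudo code are in the Appendix.

## 2. Order Statistics

Fix cumulative distribution functions (cdfs) $G_1,\dots,G_k$ and positive group sizes $\mathbf n=(n_1,\dots,n_k)$ with sum $n\ge2$. Fix thresholds $b_1\le\dots\le b_n$. For $\mathbf i\in\mathbb N_0^k$ write $|\mathbf i|=\sum_g i_g$ and $\mathbf i!=\prod_g i_g!$. If $m=|\mathbf i|\le n$, let

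$$\Psi(\mathbf i):=\mathbb P(X_{1:m}\le b_1,\dots,X_{m:m}\le b_m),$$

where the $m$ variables are independent and $i_g$ of them have cdf $G_g$. Put

$$D:=\prod_{g=1}^k(n_g+1),\qquad \ell:=\lfloor\log_2n\rfloor+1 .$$

The inputs are the numbers $G_g(b_j)$. We want all $D$ values $\Psi(\mathbf i)$ with $\mathbf i\le\mathbf n$ componentwise.

**Definition 1.** An algorithm is *cancellation-free* if it starts from positive integers and from differences $G_g(\tau')-G_g(\tau)$, where $\tau\le\tau'$ are thresholds or $\pm\infty$, and then uses only additions, multiplications and divisions by positive integers.

Such algorithms obey the "no inaccurate cancellation" principle used by Demmel et al. (2008) and Lange and Rump (2020). Each permitted difference is a sum of cell probabilities. If the cell probabilities are the inputs, $O(kn^2)$ additions therefore remove every subtraction.

For one group, $\Psi$ is a polynomial with positive coefficients in the cell probabilities, but it has exponentially many terms (Stanley and Pitman, 2002). The positive recursions of Noe (1972), Friedrich and Schellhaas (1998) and Khmaladze and Shinjikashvili (2001) evaluate it in $O(n^3)$ operations.

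All faster exact methods known to us use signed terms. These include the $O(n^2\log n)$ method of Moscovich and Nadler (2017), which allows two-sided bounds, and the one-sided $O(n^2)$ methods of Moscovich et al. (2016) and Moscovich (2023). The algorithms of Kiah et al. (2021) and Galgana et al. (2021) allow arbitrary marginals, at a cost exponential in the number of constrained order statistics.

## 3. The Recursion

### 3.1 Moments in a Newton Basis

We begin with one group of uniform variables and put $b_0:=0$. Define linear functionals on polynomials in $t$ by

$$\Lambda_0(f):=f(b_0),\qquad \Lambda_j(f):=\Lambda_{j-1}\Big(t\mapsto\int_t^{b_j}f(s)\,ds\Big).$$

Then $P_m:=\Lambda_m(1)$ is the volume of $\{0\le t_1\le\dots\le t_m,\ t_j\le b_j\text{ for all }j\}$, and $\Psi(m)=m!\,P_m$. This iterated integral goes back to Wald and Wolfowitz (1939).

We represent a functional $\Lambda$ by its values on a Newton basis. Given an index $j$ and *nodes* $\xi_{j+1},\dots,\xi_n$, put

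$$A(m):=\Lambda\Big(\prod_{i=j+1}^m(\xi_i-t)\Big),\qquad H_p(m):=\Lambda\Big(\prod_{\substack{i=j+1\\ i\ne p}}^m(\xi_i-t)\Big)$$

for $j\le m\le n$ and $j<p\le m$, respectively. We call the $A(m)$ the *moments* of $\Lambda$. Newton bases with ordered nodes are a classical source of accurate algorithms (Björck and Pereyra, 1970; Higham, 1987). The key point here is part (b) of the following lemma, by which integration in such a basis needs no subtraction either.

**Lemma 1.**

*(a) We have $H_p(p)=A(p-1)$ and, for $m>p$,*

$$H_p(m)=A(m-1)+(\xi_m-\xi_p)\,H_p(m-1).\tag{1}$$

*(b) (Integration.) Suppose that $\Lambda(f)=\Lambda'(t\mapsto\int_t^yf)$, and let $A'(m):=\Lambda'\big((y-t)\prod_{i=j+1}^m(\xi_i-t)\big)$. Then*

$$A(m)=\frac1{m-j+1}\Big(A'(m)+\sum_{p=j+1}^m(\xi_p-y)\,H_p(m)\Big).\tag{2}$$

*(c) (Raising a node.) Let $A'$ be the moments of $\Lambda$ when the node $\xi_p$ is replaced by $y$. Then $A(m)=A'(m)$ for $m<p$, and for $m\ge p$,*

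$$A(m)=A'(m)+(\xi_p-y)\,H_p(m).\tag{3}$$

If $y\le\xi_{j+1}\le\dots\le\xi_n$, all coefficients in (1)–(3) are nonnegative. By (1), $H_p(m)$ involves only moments of index less than $m$. Hence both (b) and (c) can be carried out in place, by one *sweep* through increasing $m$.

A raising sweep takes $O(n)$ operations. For fixed $m$, the number $H_p(m)$ depends on $p$ only through the value $\xi_p$, so equal nodes can be grouped in (2). An integration sweep therefore takes $O(n)$ operations per distinct node value.

### 3.2 Choice of the Nodes

To pass from $\Lambda_{j-1}$ to $\Lambda_j$ by (2), the first node must equal $b_j$. Two obvious ways of arranging this both cost order $n^3$. If all nodes are kept equal, all of them must be raised in every round. If $\xi_i=b_i$ from the start, no node is ever raised, but there are up to $n$ distinct values.

We use a binary compromise, of the kind familiar from the data structures of Bentley and Saxe (1980) and Fenwick (1994). For $0\le j<i\le n$, let $c_j(i)$ be the element of $\{j+1,\dots,i\}$ that is divisible by the highest power of two. We represent $\Lambda_j$ with the nodes $\xi_i=b_{c_j(i)}$.

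**Lemma 2.** *The index $c_j(i)$ is well defined, and $c_j(j+1)=j+1$. Moreover:*

*(a) For fixed $j$, it is nondecreasing in $i$ and takes at most $\ell$ values.*

*(b) Let $i>j\ge1$. If $c_{j-1}(i)\ne j$, then $c_j(i)=c_{j-1}(i)$. Otherwise $c_j(i)=j+2^{\lfloor\log_2(i-j)\rfloor}$. For fixed $i$, the second case occurs for at most $\ell-1$ values of $j$.*

Round $j$ of Algorithm 1 (Appendix B) performs one integration sweep and then raises the nodes whose index has changed. At the end, the array $A$ contains $P_0,\dots,P_n$.

For an illustration, take $b_j=j$ and $n=4$. The array $(A(1),\dots,A(4))$ passes through

$$(1,2,4,16)\to\big(1,\tfrac32,\tfrac73,\tfrac{101}{12}\big)\to\big(1,\tfrac32,\tfrac83,\tfrac{31}4\big)\to\big(1,\tfrac32,\tfrac83,\tfrac{125}{24}\big).$$

Multiplying by $m!$ gives $1,3,16,125$, in agreement with the known value $m!\,P_m=(m+1)^{m-1}$.

### 3.3 Several Groups

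We pass to $k$ groups by the usual mixture argument. Let $z_1,\dots,z_k$ be indeterminates, and put $B_0:=0$ and $B_j:=\sum_gz_gG_g(b_j)$. Regard $P_m$ as a homogeneous polynomial of degree $m$ in $b_1,\dots,b_m$.

**Lemma 3.** *We have $P_m(B_1,\dots,B_m)=\sum_{|\mathbf i|=m}\Psi(\mathbf i)\,z^{\mathbf i}/\mathbf i!$.*

We may therefore run Algorithm 1 with $B_j$ in place of $b_j$, discarding every monomial $z^{\mathbf i}$ with $\mathbf i\not\le\mathbf n$. This is cheap, because the algorithm multiplies polynomials only by constants and by linear forms $B_{j'}-B_j$.

### 3.4 Computational Complexity and Numerical Properties

**Theorem 1.** *For all cdfs $G_1,\dots,G_k$ and all thresholds $b_1\le\dots\le b_n$, the values $\Psi(\mathbf i)$, $\mathbf i\le\mathbf n$, and the complement $1-\Psi(\mathbf n)$ can be computed exactly by a cancellation-free algorithm with $O(kDn\log n)$ arithmetic operations. The sequence of operations depends only on $\mathbf n$.*

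The table compares this with the classical recursions. Their two-group counts are those of von Schroeder and Dickhaus (2018).

| Recursion | One group | Two groups, $n_1=n_2$ | Cancellation-free |
|---|---|---|---|
| Bolshev | $n^2$ | $n^4$ | no |
| Steck | $n^2\log n$ | $n^4\log n$ | no |
| Noe | $n^3$ | $n^5$ | yes |
| Algorithm 1 | $n^2\log n$ | $n^3\log n$ | yes |

**Remark 1.** One factor $n$ of the two-group gain comes from the substitution in Section 3.3 alone. That substitution also brings Noe's recursion down to $O(n^4)$ and Bolshev's to $O(n^3)$. The further factor $n/\log n$ over Noe's recursion comes from Lemmas 1 and 2.

For rounding errors we use the following standard assumptions.

**(FP)** Every arithmetic operation has relative error at most $u<1$. The inputs and the integers up to $n$ are represented exactly. No underflow or overflow occurs.

The last condition can be enforced by storing exponents as separate integers. We say that a computed value $\hat x$ of $x\ge0$ *carries at most $K$ roundings* if $(1-u)^Kx\le\hat x\le(1+u)^Kx$.

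**Theorem 2.** *Under (FP), every value $\Psi(\mathbf i)$ computed by Algorithm 1 carries at most*

$$K:=n(k+2\ell+6)$$

*roundings, and $1-\Psi(\mathbf n)$ carries $O(K)$ roundings. If Algorithm 1 is run with $d+\lceil\log_2K\rceil+3$ significant bits and its outputs are rounded to the nearest $d$-bit numbers, every $\Psi(\mathbf i)$ is faithfully rounded.*

Here *faithfully rounded* means that no $d$-bit number other than the output lies between the output and the exact value, inclusive. With $u=2^{-53}$, the relative error is below $2\cdot10^{-14}$ for one group with $n=11$. It is below $3\cdot10^{-12}$ for two groups with $n_1=n_2=400$. Both bounds hold for all thresholds.

## 4. Two-Sided Bounds

Noe's recursion also handles lower thresholds $a_1\le\dots\le a_n$. Our method extends to this case.

**Theorem 3.** *For independent variables in $k$ groups, the probability $\mathbb P(a_j<X_{j:n}\le b_j\text{ for all }j)$ can be computed exactly by a cancellation-free algorithm with $O(kDn\log^2n)$ operations. Under (FP), the result carries $O(n(k+\log n))$ roundings.*

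Again we begin with uniform variables and thresholds in $[0,1]$. Merge the thresholds into $\tau_1\le\dots\le\tau_{2n}$, keeping the order within each list, and put $\tau_0:=0$. Let $S_s$ count the variables that are at most $\tau_s$. The threshold $\tau_s=b_j$ imposes $S_s\ge j$, and the threshold $\tau_s=a_j$ imposes $S_s\le j-1$.

Consider a *block* $I=\{\alpha+1,\dots,\beta\}$ of $w$ consecutive thresholds. Let $\lambda$ and $\lambda'$ be the numbers of $b$-thresholds among the first $\alpha$ and the first $\beta$ thresholds. Define $\rho$ and $\rho'$ in the same way for the $a$-thresholds. For columns $\lambda\le h\le n$ and rows $0\le m\le\rho'$, put

$$T_I(m,h):=\sum\prod_{s\in I}\frac{(\tau_s-\tau_{s-1})^{S_s-S_{s-1}}}{(S_s-S_{s-1})!}.$$

The sum runs over all $h=S_\alpha\le\dots\le S_\beta=m$ that satisfy the constraints in $I$. By the multinomial formula, the probability we want is $n!\,T_{\{1,\dots,2n\}}(n,0)$.

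Call a column *low* if $h<\lambda'$, and a row *high* if $m>\rho$. There are at most $w$ of each. Since $S_s$ is nondecreasing, the $b$-constraints matter only in low columns and the $a$-constraints only in high rows. Moscovich (2023) also exploits the fact that few states can reach a boundary within a block, and then subtracts the crossing paths.

We describe our algorithm as a *network*. This is a directed acyclic graph whose vertices have levels in $\{0,\dots,n\}$. There are two kinds of edges:

- edges within a level, labelled by a positive rational constant;
- edges going up one level, labelled by such a constant times a difference $\tau_{s'}-\tau_s$ with $s\le s'$.

A network *computes* a matrix $T$ if it has a source on level $h$ for each column $h$ and a sink on level $m$ for each row $m$, and $T(m,h)$ is the sum of the label products over all paths between them. Its *width* is the largest number of edges touching one level. The *length* of a path is the sum of the degrees of its vertices.

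**Lemma 4.** *Omit the $a$-constraints from the definition of $T_I$, allow all rows $m\le n$, and keep only the low columns. The resulting matrix is computed by a network of width $O(w\log2w)$ in which every path from level $h$ to level $m$ has length $O((w+m-h)\log2w)$. The same holds if we omit the $b$-constraints and keep only the high rows.*

**Lemma 5.** *Every submatrix of $T_I$ with at most $3w$ rows or at most $3w$ columns is computed by a network of width $O(w\log^22w)$ in which every path from level $h$ to level $m$ has length $O(w\log2w+(m-h)\log n)$.*

## 5. Applications in Multiple Hypothesis Testing

Consider $n$ independent $p$-values. Suppose that $n_1$ of them belong to true hypotheses and are uniform, while the other $n_2$ have a continuous cdf $F$. The step-up test with critical values $t_1\le\dots\le t_n$ rejects the hypotheses with the $R$ smallest $p$-values, where $R:=\max\{j:p_{j:n}\le t_j\}$ and $\max\emptyset:=0$. Let $V$ be the number of false rejections. By Roquain and Villers (2011, Section 5.3),

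$$\mathbb P(V=v,R=r)=\binom{n_1}{v}\binom{n_2}{r-v}t_r^{\,v}F(t_r)^{r-v}\,\Psi(n_1-v,\,n_2-r+v).\tag{4}$$

Here $\Psi$ is formed with $G_1(b_j)=1-t_{n+1-j}$ and $G_2(b_j)=1-F(t_{n+1-j})$, and empty powers equal one.

Algorithm 1 uses these values only through their differences. Those are differences of the numbers $1$, $t_j$ and $F(t_j)$, so the reflection introduces no cancellation.

**Corollary 1.** *In this model, all probabilities (4) can be computed exactly and without cancellation in $O((n_1+1)(n_2+1)\,n\log n)$ operations. Under (FP), with inputs $t_j$ and $F(t_j)$, each of them carries $O(n\log n)$ roundings.*

The false discovery rate, the average power, the $\lambda$-power and each tail probability of the false discovery proportion are nonnegative combinations of the probabilities (4). With pairwise summation they satisfy the same relative error bound, however small they are.

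## 6. Discussion

Avoiding cancellation does not require the cubic cost of Noe's recursion. For one group, the cost of Algorithm 1 has the same order as that of the Fourier method, and its relative error is bounded independently of the thresholds.

Our results are operation counts and error bounds, and we report no timings. We prove no matching lower bound, so it remains open whether $O(n^2)$ cancellation-free operations suffice. In the two-sided case we have treated the probability of staying within the bounds, but not its complement.

## Appendix A. Proofs

**Proof of Lemma 1.** Write $N_m:=\prod_{i=j+1}^m(\xi_i-t)$, and let $N_m^{(p)}$ be the same product without the factor of index $p$. Then $N_p^{(p)}=N_{p-1}$. For $m>p$, the identity $\xi_m-t=(\xi_p-t)+(\xi_m-\xi_p)$ gives

$$N_m^{(p)}=N_{m-1}+(\xi_m-\xi_p)N_{m-1}^{(p)}.$$

Applying $\Lambda$ proves (a). Part (c) follows in the same way from $\xi_p-t=(y-t)+(\xi_p-y)$.

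For (b), the product rule gives

$$-\frac d{dt}\big[(y-t)N_m\big]=N_m+\sum_{p=j+1}^m(y-t)N_m^{(p)}=(m-j+1)N_m-\sum_{p=j+1}^m(\xi_p-y)N_m^{(p)}.$$

The integral of the left side from $t$ to $y$ is $(y-t)N_m(t)$. Hence $\Lambda$ maps the left side to $A'(m)$. Applying $\Lambda$ to the right side and rearranging gives (2). ∎

**Proof of Lemma 2.** Let $\nu(x)$ be the exponent of two in $x$. Between two distinct integers with the same exponent lies one with a larger exponent. Hence the maximizer of $\nu$ on an interval is unique.

If $i$ increases by one, the maximizer either stays or moves to the new right endpoint. In the second case its exponent increases. All exponents lie in $\{0,\dots,\ell-1\}$, which proves (a).

Removing $j$ from $\{j,\dots,i\}$ changes the maximizer only if it was $j$. In that case the maximal exponent decreases, which can happen at most $\ell-1$ times for fixed $i$. Moreover $i-j<2^{\nu(j)}$, because $j+2^{\nu(j)}$ has a larger exponent than $j$. Thus $\nu(j+x)=\nu(x)$ for $1\le x\le i-j$, and the formula in (b) follows. ∎

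**Proof of Lemma 3.** Let $z$ be a probability vector, and take $m$ i.i.d. variables with cdf $\sum_gz_gG_g$. By the quantile transformation, their order statistics satisfy the bounds with probability $m!\,P_m(B_1,\dots,B_m)$. Conditioning on the numbers of variables drawn from each component shows that this probability also equals

$$\sum_{|\mathbf i|=m}\frac{m!}{\mathbf i!}\,z^{\mathbf i}\,\Psi(\mathbf i).$$

Both expressions are homogeneous of degree $m$ in $z$, so they agree as polynomials. ∎

**Proof of Theorem 1.** *Correctness.* Consider first one uniform group. We claim that after round $j$ of Algorithm 1,

$$c(i)=c_j(i)\ \ (i>j),\qquad A(m)=P_m\ \ (m\le j),\qquad A(m)=\Lambda_j\Big(\prod_{i=j+1}^m(b_{c(i)}-t)\Big)\ \ (m\ge j).$$

For $j=0$ this is the initialization. Assume it for $j-1$. The first node is then $b_{c_{j-1}(j)}=b_j$. By Lemma 1(a,b) with $y=b_j$, the integration sweep produces the moments of $\Lambda_j$ for the remaining nodes. In particular, the unchanged entry $A(j)$ equals $\Lambda_j(1)=P_j$. By Lemma 1(a,c) and Lemma 2(b), the raising sweeps then produce the moments for the nodes $b_{c_j(i)}$. This proves the claim.

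*Signs.* During the integration sweep, the indices $c(i)$ are nondecreasing and at least $j$, by Lemma 2(a). Nodes are raised in decreasing order of $p$. During the sweep for $p$ we therefore have $c(m)=c_j(m)\ge c_j(p)>j$ for all $m\ge p$. So every difference $b_{s'}-b_s$ that is used has $s'\ge s$.

*Several groups.* The equality $A(m)=P_m$ at the end is a polynomial identity in $b_1,\dots,b_n$. It remains true after substituting $B_j$ for $b_j$. It also remains true modulo the ideal generated by the $z_g^{n_g+1}$. By Lemma 3, multiplying the coefficient of $z^{\mathbf i}$ by $\mathbf i!$ gives $\Psi(\mathbf i)$. The coefficients of $B_{s'}-B_s$ are differences permitted by Definition 1.

*Cost.* Let $D_m$ be the number of $\mathbf i\le\mathbf n$ with $|\mathbf i|=m$. At position $m$ of a sweep, $A(m)$ is homogeneous of degree $m$, and the updated quantities $H$ are homogeneous of degree $m-1$. One polynomial operation there costs $O(k(D_m+D_{m-1}))$.

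There are at most $n$ integration sweeps, each with $O(\ell)$ polynomial operations per position. There are at most $n(\ell-1)$ raising sweeps, each with $O(1)$ per position. Since $\sum_mD_m=D$, the total is $O(kDn\ell)$.

*The complement.* The first violated constraint has index $j+1$ exactly when $j$ variables satisfy the first $j$ constraints and all others exceed $b_{j+1}$. This gives Bolshev's identity

$$1-\Psi(\mathbf n)=\sum_{\mathbf i\le\mathbf n,\ |\mathbf i|<n}\Psi(\mathbf i)\prod_{g=1}^k\binom{n_g}{i_g}\big(1-G_g(b_{|\mathbf i|+1})\big)^{n_g-i_g}.\tag{5}$$

Its right side is cancellation-free and costs $O(Dn)$ further operations. ∎

**Proof of Theorem 2.** We use the following rules for nonnegative numbers.

- A difference of inputs carries one rounding.
- A sum carries one more rounding than the larger count of its two terms.
- A product carries one more rounding than the sum of the counts of its factors.
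- Division by an exactly represented integer adds one rounding.

The count of a polynomial is the largest count of its coefficients. Multiplication by $B_{s'}-B_s$ adds at most $k+1$ to it.

Put $\gamma:=k+\ell+4$. We maintain that $A(m)$ carries at most $e+\gamma m$ roundings for every $m$. After the initialization this holds with $e=0$.

Consider an integration sweep, and put $e':=e+2$. We show by induction on $m$ that the new $A(m)$ has count at most $e'+\gamma m$, and that each $H_p(m)$ has count at most $e'+\gamma(m-1)+1$. By (1), the count of $H_p(m)$ is at most

$$\max\{e'+\gamma(m-1),\ e'+\gamma(m-2)+k+2\}+1=e'+\gamma(m-1)+1 .$$

In (2), multiplication by the linear form and by the multiplicity of the node adds $k+2$. Summing the at most $\ell$ grouped terms adds $\ell-1$. Adding the old $A(m)$ and dividing adds two. The new count is thus at most

$$\max\{e+\gamma m+2,\ e'+\gamma(m-1)+k+\ell+4\}=e'+\gamma m .$$

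The same induction, with (3) in place of (2), shows that a raising sweep increases $e$ by at most one. At the end, $e\le2n+n(\ell-1)$. Forming $\mathbf i!$ and multiplying by it adds at most $n$. The total is at most $n(\ell+1)+\gamma n+n=K$.

In (5), the binomial coefficients and powers add $O(n)$ roundings to each term. Pairwise summation of at most $D\le2^n$ terms adds at most $n$ more.

At the stated precision, $Ku\le2^{-d-3}$, so the relative error is at most $2Ku\le2^{-d-2}$. A positive $d$-bit number $x$ is at distance at least $2^{-d}x$ from both of its neighbours. Rounding to nearest therefore cannot carry the result past either of the $d$-bit numbers that enclose the exact value. An exact value of zero is computed as zero. ∎

**Proof of Lemma 4.** Shift the ranks and levels so that $\lambda=0$, and put $q:=\lambda'\le w$. We may assume $q\ge1$. Let $n'$ be the top level after the shift. For $h<q$, the entry in row $m$ vanishes if $m<q$. Otherwise it is the volume of

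$$\{\tau_\alpha\le t_{h+1}\le\dots\le t_m\le\tau_\beta:\ t_i\le b_i\text{ for }h<i\le q\}.$$

Let $\omega_0,\dots,\omega_{q-1}$ be an input vector, and put $\omega_q:=0$. Define

$$\Lambda_0(f):=\omega_0f(\tau_\alpha),\qquad\Lambda_j(f):=\Lambda_{j-1}\Big(t\mapsto\int_t^{b_j}f\Big)+\omega_jf(\tau_\alpha).$$

Integrating out $t_{q+1},\dots,t_m$ shows that the output in row $m\ge q$ is

$$\Lambda_q\big((\tau_\beta-t)^{m-q}\big)/(m-q)!\,.$$

Run $q$ rounds of Algorithm 1 with two changes.

1. The nodes of index $i>q$ equal $\tau_\beta$ throughout and are never raised.
2. The array starts at zero. At the start ($j=0$) and after each round $j<q$, add $\omega_j\prod_{i=j+1}^m(\xi_i-\tau_\alpha)$ to $A(m)$ for $j\le m\le n'$. These terms are formed as a running product that starts from $\omega_j$.

Lemma 1 holds for arbitrary functionals, so after round $j$ the array holds the moments of $\Lambda_j$. After round $q$ all remaining nodes equal $\tau_\beta$, and the outputs are $A(m)/(m-q)!$.

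This computation is a network. Give level $m$ to each version of $A(m)$ and to the running product at position $m$. Give level $m-1$ to $H_p(m)$. There are $q$ integration sweeps, with $O(\log2w)$ edges per level and degrees $O(\log2w)$. There are $O(w\log2w)$ other sweeps, with $O(1)$ edges per level and degrees $O(1)$. Within a sweep, a path that gains $x$ levels visits $O(1+x)$ vertices. The bounds on width and length follow.

For the second assertion, reverse time and replace $S$ by $n-S$. The constraint $S\le j-1$ becomes $n-S\ge n-j+1$, and the high rows become the low columns. Up to this relabelling, the matrix is the transpose of one just treated. Reverse all edges of that network and replace each level $m$ by $n-m$. This transposes the matrix and preserves width and path lengths, which is the usual transposition principle for linear algorithms. ∎

**Proof of Lemma 5.** We use induction on $w$ and split the submatrix into four parts.

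(i) *Columns not low, rows not high.* No constraint matters. The entries are $x^{m-h}/(m-h)!$ for $m\ge h$, where $x=\tau_\beta-\tau_\alpha$. If there are at most $3w$ columns, attach to each source a chain of edges labelled $x/1,x/2,\dots$, and join the chain's vertex on level $m$ to the sink $m$, if that sink is present. The width is $O(w)$ and the path lengths are $O(w+m-h)$. If there are at most $3w$ rows, use the reversed construction.

(ii) *Low columns, rows not high.* Only the $b$-constraints matter, so Lemma 4 applies.

(iii) *Columns not low, high rows.* Only the $a$-constraints matter, so Lemma 4 applies again.

(iv) *Low columns, high rows.* This part is empty for $w=1$, since a single threshold is of only one type. For $w\ge2$, split $I$ into consecutive blocks $I_1,I_2$ of sizes $w_1=\lfloor w/2\rfloor$ and $w_2=\lceil w/2\rceil$. Let $\lambda''$ and $\rho''$ count the $b$- and $a$-thresholds up to the end of $I_1$.

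The state at the end of $I_1$ is at least $\lambda''$. This follows from the last $b$-constraint in $I_1$ or, if there is none, from $h\ge\lambda$. The state is also at most $\rho''$, by the first $a$-constraint in $I_2$ or, if there is none, by $m\le\rho'$. Hence

$$T_I(m,h)=\sum_{s=\lambda''}^{\rho''}T_{I_2}(m,s)\,T_{I_1}(s,h).$$

For part (iv) we need at most $w$ columns of $T_{I_1}$ and at most $w$ rows of $T_{I_2}$. Since $w\le3w_1\le3w_2$, the induction hypothesis applies to both factors.

Joining these networks by edges with label one adds $O(1)$ to the width and to each path length. The worst-case width $W(w)$ therefore satisfies

$$W(w)\le W(w_1)+W(w_2)+O(w\log2w),$$

which gives $W(w)=O(w\log^22w)$.

Finally, we claim that path lengths are at most $C(w\log2w+(m-h)\log n)$ for a large absolute constant $C$. A path lies in just one of the four parts, and the claim is clear for (i)–(iii). In (iv), the level gains in the two factors add up to $m-h$. Since $w_1,w_2\le2w/3$,

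$$w_1\log2w_1+w_2\log2w_2\le w\log2w-w\log\tfrac32 .$$

For large $C$, the last term absorbs the additional $O(1)$. ∎

**Proof of Theorem 3.** Apply Lemma 5 to the single entry $T_{\{1,\dots,2n\}}(n,0)$. We obtain a network of width $O(n\log^2n)$ whose paths have length $O(n\log n)$.

Substitute $\sum_gz_gG_g(\tau_s)$ for $\tau_s$, $s\ge1$, and discard monomials as in Section 3.3. By the mixture argument of Lemma 3, the desired probability is $\mathbf n!$ times the coefficient of $z^{\mathbf n}$ at the sink. A vertex on level $m$ holds a homogeneous polynomial of degree $m$, so an edge into it costs $O(kD_m)$ operations. Summing over the levels gives $O(kDn\log^2n)$.

Along a path, summation at a vertex adds at most its degree to the rounding count. An edge within a level adds $O(1)$, and each of the $n$ edges that gain a level adds $O(k)$. The only exception is the constant $1/(m-q)!$ from Lemma 4. It carries at most $m-q$ roundings, and a path through it gains at least that many levels in the same subnetwork. The total is $O(n\log n+kn)$. ∎

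**Proof of Corollary 1.** Theorems 1 and 2 supply the table of $\Psi$. Their proofs use the inputs only through differences carrying one rounding, and these are available here. The remaining factors in (4) cost $O(n)$ operations and $O(n)$ roundings per entry. ∎

## Appendix B. Algorithm

**Algorithm 1.** For several groups, replace `b[j]` by $B_j$ as in Section 3.3. Then return $\mathbf i!$ times the coefficient of $z^{\mathbf i}$ in $A(|\mathbf i|)$.

```
Input: 0 = b[0] <= b[1] <= ... <= b[n]

A[0] <- 1
for m = 1, ..., n:
    c[m] <- 2^floor(log2(m))
    A[m] <- (b[c[m]] - b[0]) * A[m-1]

for j = 1, ..., n:

    # integration sweep: equations (1) and (2)
    L <- empty set
    for m = j+1, ..., n:
        if c[m] is not in L:
            add c[m] to L;  H[c[m]] <- 0;  mult[c[m]] <- 0
        mult[c[m]] <- mult[c[m]] + 1
        for s in L:
            H[s] <- A[m-1] + (b[c[m]] - b[s]) * H[s]
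        total <- sum over s in L of mult[s] * ((b[s] - b[j]) * H[s])
        A[m] <- (A[m] + total) / (m - j + 1)

    # raising sweeps: equations (1) and (3)
    for p = n, n-1, ..., j+1 with c[p] = j:
        c[p] <- j + 2^floor(log2(p - j))
        h <- 0
        for m = p, ..., n:
            h <- A[m-1] + (b[c[m]] - b[c[p]]) * h
            A[m] <- A[m] + (b[c[p]] - b[j]) * h

return m! * A[m] for m = 0, ..., n
```
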